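# The Memory Cost of Active De-anonymization in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits an attacker must remember about a victim in order to identify her by querying her group memberships. The network is the random bipartite graph of Shirani, Garg and Erkip, with $m$ users, at most $\exp(m^{o(1)})$ groups, and edge and response probabilities bounded away from 0 and 1. The attacker has unlimited computation and free access to a scan of the graph, whose entries have correlation $\rho$ with the victim's responses. It is shown that an adaptive attacker which never repeats a group query needs either $m^{\Omega(1)}$ queries or $\Omega(\rho^{-2}\log m)$ bits of memory. Up to a constant factor, this is the cost of storing every response of a query-optimal attack. For $r$ sweeps through a fixed list of groups with persistent responses, the bound holds for $r$ times the memory. For non-repeating attacks with $O(\rho^{-2}\log m)$ queries, the exact trade-off between queries and memory is found in the limit $m\to\infty$ followed by $\rho\to0$. It is the information bottleneck curve.

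## I. Introduction

A website can learn who its visitor is from the traces which a social network leaves in her browser. Wondracek et al. [1] demonstrated this by crawling the member lists of groups and testing which group pages the visitor had opened. Shirani, Garg and Erkip [2] modeled the attack by a random bipartite graph, a noisy scan of that graph, and noisy responses. They showed that about $(\ln m)/I$ queries identify one of $m$ users, where $I$ is the mutual information between a scanned entry and the corresponding response. Later work treats non-uniform victims and converse bounds [3], and other graph models [4], [5].

These results count queries. It is noted in [2] that attacks also differ in computational cost, but to our knowledge no nontrivial lower bound on another resource is known. The strategies in [2]–[5] keep the responses, or a score for every user. When scan and response have a small correlation $\rho$, the responses fill about $\rho^{-2}\log m$ bits, while the victim's name fills $\log m$ bits. Can an attacker process the responses as they arrive and keep little more than a name?

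If the rule for compressing responses is chosen without looking at the graph, this is a classical coding problem [6], [7]. The attacker, however, designs its rule after the scan, and the usual converse arguments then fail. A union bound over attacks is useless once an attack has more than $m$ states, which is the entire range of interest. A two-party communication argument fails when the attack is long, because the second half of the responses identifies the victim without help from the first.

The first contribution is a lower bound which is tight up to a constant factor (Theorem 2). Suppose the edge and response probabilities are bounded away from 0 and 1, and the number of groups is at most $\exp(m^c)$. An adaptive attacker which makes at most $m^c$ queries and never repeats a group needs $c\rho^{-2}\ln m$ bits, for a constant $c>0$. With less memory, its state does not even reveal whether the visitor belongs to the network. With $r$ sweeps, the bound is divided by $r$.

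The second contribution is the exact constant at high noise (Theorems 1 and 3). For non-repeating attacks whose number of queries is a fixed multiple of the optimum, the trade-off between queries and memory approaches the information bottleneck curve [8] as $\rho\to0$. In this limit, neither adaptivity nor tailoring the update rule to the graph saves memory to first order.

Memory lower bounds for learning [9]–[12] concern a learner which receives random samples, and do not cover one which chooses its queries. Bounds for streaming decoders [13] concern memory below the message length, whereas ours lies far above it. The symmetric case of our problem is planted nearest neighbor search. There, space $m^{(1-o(1))/\rho^2}$ is known to be necessary for one-probe data structures and for fast hashing schemes [14], while the exponent in general cell-probe bounds decays with the number of probes [15]. Branching program bounds for worst-case instances appear in [16]. We obtain an exponent of order $1/\rho^2$ on random instances for up to $m^c$ adaptive steps, in the different model where each query coordinate is read once.

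Several tools are borrowed. Splitting the Fourier expansion of a noisy branching program by position comes from [17], [18]. The decomposition in Lemma 6 uses the notion of resilience from [19], in the spirit of the mean-field decompositions of [20].

Section II gives the model, and Section III states the results. Section IV concludes, and the proofs are in the Appendix.

## II. Problem Formulation

We use the network model of [2], with $m$ users and $n$ groups. Each true membership is an independent Bernoulli bit $Z$. The attacker's scan $g^1$ contains a noisy copy $U$ of it, and a query returns another noisy copy $Y$. Only the joint law $P_{U,Y}$ matters.

**Definition 1.** The rows $\mathbf U_1,\dots,\mathbf U_m$ of $g^1$ are independent with law $P_U^n$. The victim $J$ is uniform on $[m]$ and independent of $g^1$. Her response vector $Y^n$ is the output of the memoryless channel $P_{Y|U}$ with input $\mathbf U_J$. A group membership (GM) query $x\in[n]$ returns $Y_x$. A user identity (UID) query $j$ returns $\mathbb 1(J=j)$. An *outsider* has responses $Y^n\sim P_Y^n$ independent of $g^1$. We write $P_0$ for probabilities concerning an outsider.

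Throughout, every value of $P_U$ and $P_Y$ is at least a constant $\lambda>0$. The letter $C$ denotes constants depending only on $\lambda$, unless stated otherwise, and information is in nats. Let $\xi(U)$ and $\chi(Y)$ be $U$ and $Y$ standardized to mean 0 and variance 1, and let $\rho=\mathbb E\,\xi(U)\chi(Y)$. We assume $\rho\ne0$, and relabel $Y$ so that $\rho>0$. Then $|\xi|,|\chi|\le\lambda^{-1/2}$, and
$$
L(u,y)\triangleq\frac{P_{U,Y}(u,y)}{P_U(u)P_Y(y)}=1+\rho\,\xi(u)\chi(y)\le\frac1\lambda,
\qquad 2\lambda^2\rho^2\le I\triangleq I(U;Y)\le\rho^2. \tag{1}
$$
The last two inequalities are Pinsker's inequality and the chi-square bound.

**Example 1.** Let $Z$ be uniform, and let the scan and the response flip it with probabilities $e,f<1/2$. Then $\lambda=1/2$ and $\rho=(1-2e)(1-2f)$.

**Definition 2.** An *$(S,T)$-attack* has at most $2^S$ states and starts in a fixed state $M_0$. At step $t\in[T]$, it queries a group $x_t$ determined by $(t,M_{t-1})$, and moves to a state $M_t$ determined by $(t,M_{t-1},Y_{x_t})$. At each time $0\le t\le T$, it also sends UID queries to a list of at most $T$ users determined by $(t,M_t)$. It *succeeds* if some list contains $J$. All these rules may depend arbitrarily on $g^1$.

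Only information about the current visitor is charged. The graph, any index built from it, the step counter and all computation are free. An attack which stops early is covered by appending dummy groups whose answers it ignores. Our lower bounds extend to randomized attacks by fixing the random tape.

**Definition 3.** An attack is *read-once* if $x_1,\dots,x_T$ are distinct for every sequence of answers. It is an *$r$-sweep* attack if it goes $r$ times, in the same order, through a list of distinct groups which depends only on $g^1$.

**Example 2.** The three strategies of [2] and the threshold strategy of [3] are read-once.

In Definition 1, a repeated query returns the same answer. If the response noise is instead redrawn, our bound for sweeps applies with $Z$ in place of $Y$, since an attacker which sees $Z$ can add the noise itself.

## III. Memory of the Attacker: Bounds and Achievable Strategies

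We first describe a strategy and then give two converses.

**Definition 4.** The normalized information bottleneck curve is
$$
\Phi(R)=\max\{I(U;V)/I:\ U-Y-V,\ I(Y;V)\le R\}.
$$
It is continuous, concave and nondecreasing, with $\Phi(0)=0$ and $\Phi(\ln2)=1$.

### A. Block Quantization Strategy (BQS)

The attacker queries $T$ groups in a fixed order. After each block of responses, it stores a quantized description of the block and discards the responses. At the end, it sends one UID query to the most likely user. This is the classical scheme of [6], [7].

**Theorem 1.** Fix $P_{U,Y}$ and $\tau,R>0$ with $\tau\Phi(R)>1$. Let $T=\lfloor\tau(\ln m)/I\rfloor\le n$. Then the BQS, with a suitable quantizer, is a read-once attack with at most $e^{RT}$ states whose success probability tends to 1 as $m\to\infty$.

*Proof.* See Appendix A.

Taking $\tau=2$ and $R=\ln2$ shows that $\lambda^{-2}\rho^{-2}\ln m$ group queries and as many bits suffice.

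### B. A Converse for Polynomially Many Queries

**Theorem 2.** For every $\lambda>0$ there are $c>0$ and $m_0$ such that the following holds for all $\rho>0$, $m\ge m_0$, $n\le\exp(m^c)$ and $T\le m^c$. Consider an $(S,T)$-attack which is either read-once (put $r=1$) or $r$-sweep. If
$$
rS\le \frac{c\ln m}{\rho^2},
$$
then it succeeds with probability at most $m^{-c}$. Moreover, for each $t$, the total variation distance between the laws of $M_t$ given $g^1$ for the victim and for an outsider has expectation at most $m^{-c}$.

*Proof.* See Appendices B and C.

**Remark 1.** Below this memory threshold, the expected number of queries of a read-once attack, which is the cost studied in [2], is polynomial in $m$ instead of logarithmic. The constants are uniform in $\rho$, so $\rho$ may shrink with $m$.

**Remark 2.** The second assertion says that a noisy copy of a random row of $g^1$ fools all read-once branching programs of length $m^c$ and width $m^{\Omega(1/\rho^2)}$, including programs designed from $g^1$. Without noise, width $m+1$ is enough to recognize the rows.

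### C. The Exact Trade-off at High Noise

**Theorem 3.** For every $\lambda,\tau>0$ and $\delta\in(0,1)$ there is $\rho_0>0$ with the following property. Fix $P_{U,Y}$ with $\rho\le\rho_0$, and fix $R$ with $\tau\Phi(R)\le1-\delta$. Let $T=\lfloor\tau(\ln m)/I\rfloor$ and $\ln n=m^{o(1)}$. Then the largest success probability of a read-once $(S,T)$-attack with $2^S\le e^{RT}$ tends to 0 as $m\to\infty$.

*Proof.* See Appendices B and D.

**Remark 3.** In Example 1, the optimal $V$ is the output of a binary symmetric channel [21]. Hence, for fixed $\tau>1$ and $\rho\to0$, Theorems 1 and 3 place the memory threshold at
$$
S=(1+o(1))\,T\Big[1-H_b\Big(\frac{1-\tau^{-1/2}}2\Big)\Big]\ \text{bits},
$$
where $H_b$ is the binary entropy in bits. As $\tau\downarrow1$, the attacker must keep one bit per response. As $\tau\to\infty$, the threshold falls to $\rho^{-2}\log_2m$. The corresponding number of states, $m^{1/\rho^2}$, matches the space exponent in [14].

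Both converses follow one plan. Each memory state defines a likelihood ratio on signatures. We show that for a *fresh* random signature, these ratios are close to mixtures from a small dictionary that does not depend on the graph. This alone says nothing about the $m$ actual rows, to which the attack may be tailored. However, the error which the approximations make in one step of the attack's recursion belongs to a simple class of functions, so it is also small on the actual rows. These one-step errors accumulate only additively.

## IV. Conclusion

For dense random networks, a read-once attack with at most $m^c$ queries needs memory of order $\rho^{-2}\log m$, and this order is achievable. At high noise and with $O(\rho^{-2}\log m)$ queries, the information bottleneck curve gives the exact trade-off. We have not determined the exact constant at a fixed noise level. Sparse networks, and attacks which repeat queries in an arbitrary pattern, also remain open.

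## V. Appendix

### A. Proof of Theorem 1

We use the following standard fact [6]. For every $R',\eta>0$ and all large $b$, some map $f$ on $\{0,1\}^b$ has at most $e^{b(R'+\eta)}$ values and satisfies $I(U^b;f(Y^b))\ge b(I\Phi(R')-\eta)$.

By continuity of $\Phi$, we can fix $R',\eta,b,f$ with $R'+\eta<R$ and $\tau I(U^b;f(Y^b))>bI$. Store $f$ of each completed block, together with the raw bits of the current block. For large $m$, this takes at most $2^be^{(R'+\eta)T}\le e^{RT}$ states.

The rows of $g^1$ form a random code with $m$ codewords for $\lfloor T/b\rfloor$ uses of the memoryless channel $U^b\to f(Y^b)$. Its limiting rate $bI/\tau$ is below the mutual information. By the random coding theorem, the most likely user is $J$ with probability tending to 1. ∎

### B. From a Fresh Signature to the Scanned Graph

For $A\subseteq\{0,1\}^n$ with $P_0(A)>0$, define
$$
h_A(u)=\frac{P(Y^n\in A\mid \mathbf U_J=u)}{P_0(A)},\qquad u\in\{0,1\}^n,
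$$
where the numerator is computed from the channel with $A$ held fixed. Norms $\|\cdot\|_p$ of functions of $u$ are taken under $P_U^n$, so $\|h_A\|_1=1$. Put $\|f\|_{\rm emp}=\frac1m\sum_j|f(\mathbf U_j)|$.

A *dictionary of height $\Lambda$* is a finite set $\mathcal D$ of functions $\{0,1\}^n\to[0,\Lambda]$, each of mean at most 1. It must contain the constants 0 and 1 and must not depend on $g^1$. Write $\operatorname{dist}(h)$ for the $\|\cdot\|_1$-distance from $h$ to $\operatorname{conv}\mathcal D$.

Let $\mathcal D'$ consist of $\mathcal D$ and all functions $f(u)L(u_x,y)$ with $f\in\mathcal D$, $x\in[n]$ and $y\in\{0,1\}$. Set
$$
\Delta=\sup_{f,g\in\operatorname{conv}\mathcal D'}\big|\,\|f-g\|_{\rm emp}-\|f-g\|_1\big|.
$$

**Lemma 1.** If $\kappa=\Lambda\ln(2n|\mathcal D|)/m\le1$, then $\mathbb E\Delta\le C\sqrt\kappa$.

*Proof.* Let $\epsilon_j$ be independent random signs. Symmetrization, the contraction inequality for $|\cdot|$ [22, Chs. 4 and 6], and convexity give
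$$
\mathbb E\Delta\le8\,\mathbb E\max_{f\in\mathcal D'}\Big|\frac1m\sum_j\epsilon_jf(\mathbf U_j)\Big|.
$$
Each $f\in\mathcal D'$ satisfies $0\le f\le\Lambda/\lambda$ and $\|f\|_2^2\le\Lambda/\lambda^2$. Bernstein's inequality and a union bound complete the proof. ∎

**Lemma 2.** Fix $g^1$ and a read-once attack. For a reachable state $v$ at time $t$, let $q_v=P_0(M_t=v)$ and $h_v=h_{\{M_t=v\}}$. Suppose $\sum_vq_v\operatorname{dist}(h_v)\le\varepsilon$ at every time. Then the success probability given $g^1$ is at most $T(T+1)(\Lambda/m+2\varepsilon+\Delta)$.

*Proof.* Let $g_v\in\operatorname{conv}\mathcal D$ be nearest to $h_v$. At time 0, both equal 1. For a transition $e$ from state $b$ which queries $x$ and receives $y$, put $L_e(u)=L(u_x,y)$. Since $x$ has not been queried before,
$$
h_v=\sum_{e:\,b\to v}\frac{q_bP_Y(y)}{q_v}L_eh_b.
$$
Define $g'_v\in\operatorname{conv}\mathcal D'$ by the same formula with $g_b$ in place of $h_b$. Since $\sum_yP_Y(y)L(u_x,y)=1$, at every $u$ we have
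$$
\sum_vq_v|h_v-g'_v|\le\sum_bq_b|h_b-g_b|. \tag{2}
$$
Averaging (2) over $u\sim P_U^n$ gives $\sum_vq_v\|g_v-g_v'\|_1\le2\varepsilon$. Hence $\sum_vq_v\|g_v-g_v'\|_{\rm emp}\le2\varepsilon+\Delta$.

Now average (2) over the rows of $g^1$ instead. Induction on $t$ yields
$$
\sum_vq_v\|h_v-g_v\|_{\rm emp}\le t(2\varepsilon+\Delta).
$$
Finally, $P(J=j,M_t=v\mid g^1)=q_vh_v(\mathbf U_j)/m$ and $g_v\le\Lambda$. So the list at time $t$ contains $J$ with probability at most $T\Lambda/m+T(2\varepsilon+\Delta)$. Sum over $t$. ∎

For sweeps we need a statement about one event at a time. A *program* is a layered directed graph with one source. Each node outside the last layer is labeled by a group and has two outgoing edges, one per answer. No label occurs twice on a path. Let $A(b,v)$ be the set of response vectors which lead from node $b$ to node $v$.

A *$(t,W)$-cell* is a nonempty set $A(b,v)$, where $v$ is at most $t$ layers after $b$ in a program with at most $W$ nodes per layer. The case $b=v$ gives the whole space.

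**Lemma 3.** Suppose $\operatorname{dist}(h_{A'})\le\varepsilon$ for every $(T,W)$-cell $A'$ with $P_0(A')\ge(\varepsilon/W)^2$, where $\varepsilon\le1$. Then every $(T,W)$-cell $A$ with $P_0(A)\ge\varepsilon/W$ satisfies
$$
\|\min(h_A,\Lambda)\|_{\rm emp}\ge1-CT\Lambda(\varepsilon+\Delta).
$$

*Proof.* Write $A=A(s,v)$, and let $\pi$ be the law of the path under $P_0(\cdot\mid A)$. Discard nodes with $\pi(b)=0$. Put $\alpha_b=h_{A(s,b)}$ and $\beta_b=h_{A(b,v)}$. For families of functions indexed by consecutive layers, define
$$
(\mathsf Ff)_{b'}=\sum_{e:\,b\to b'}\frac{\pi(e)}{\pi(b')}L_ef_b,
\qquad
(\mathsf Bf)_b=\sum_{e:\,b\to b'}\frac{\pi(e)}{\pi(b)}L_ef_{b'}.
$$
These operators preserve order and are adjoint with respect to $\pi$. The read-once property gives $\alpha=\mathsf F\alpha$, $\beta=\mathsf B\beta$, and
$$
\pi(b)P_0(A)=P_0(A(s,b))\,P_0(A(b,v)).
$$

If $\pi(b)\ge\varepsilon/W$, both factors on the right are at least $(\varepsilon/W)^2$. In that case, choose $\hat\alpha_b,\hat\beta_b\in\operatorname{conv}\mathcal D$ within $\varepsilon$ of $\alpha_b,\beta_b$. Otherwise set both to 0. Take $\hat\alpha_s=\hat\beta_v=1$.

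In each layer, the $\pi$-average approximation error is at most $2\varepsilon$. Since $L_e\le1/\lambda$, the definition of $\Delta$ gives, in each layer where the operator is defined,
$$
\sum_b\pi(b)\|(\hat\alpha-\mathsf F\hat\alpha)_b\|_{\rm emp}\le\frac{4\varepsilon}\lambda+\Delta,
\qquad
\sum_b\pi(b)\|(\hat\beta-\mathsf B\hat\beta)_b\|_{\rm emp}\le\frac{4\varepsilon}\lambda+\Delta. \tag{3}
$$

Define $\tilde\alpha_s=1$ and, layer by layer, $\tilde\alpha=\min(\hat\alpha,\mathsf F\tilde\alpha)$. By induction, $0\le\tilde\alpha\le\min(\alpha,\hat\alpha)$. Since $\mathsf F\tilde\alpha\le\mathsf F\hat\alpha$, we also have $\tilde\alpha\ge\mathsf F\tilde\alpha-|\hat\alpha-\mathsf F\hat\alpha|$.

Let $\Psi_t=\sum_b\pi(b)\tilde\alpha_b\hat\beta_b$, summed over layer $t$. Adjointness and $\tilde\alpha,\hat\beta\le\Lambda$ give, at every $u$,
$$
\Psi_{t+1}\ge\Psi_t-\Lambda\sum_{b'}\pi(b')|(\hat\alpha-\mathsf F\hat\alpha)_{b'}|-\Lambda\sum_b\pi(b)|(\hat\beta-\mathsf B\hat\beta)_b|,
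$$
where $b$ ranges over layer $t$ and $b'$ over layer $t+1$. In the first layer, $\Psi=\hat\beta_s$, whose average over the rows is at least $1-\varepsilon-\Delta$. In the last layer, $\Psi=\tilde\alpha_v\le\min(h_A,\Lambda)$. Average over the rows and apply (3). ∎

### C. Proof of Theorem 2

For a function $f$ on a product of binary probability spaces, let $f^{=k}$ be its degree-$k$ part in the orthonormal product basis. Let $\mathcal T_\sigma f=\sum_k\sigma^kf^{=k}$. For a finite subset $\mathcal C$ of a Euclidean space, let $\operatorname{gw}(\mathcal C)=\mathbb E\max_{f\in\mathcal C}\langle\mathbf g,f\rangle$, where $\mathbf g$ is standard Gaussian. We use three known facts.

- **Hypercontractivity** [23, Ch. 10]. If all one-coordinate probabilities are at least $\lambda$, $0<\theta\le1/2$ and $\sigma=\sqrt{\lambda\theta}$, then
$$
\|\mathcal T_\sigma f\|_{1/\theta}\le\|f\|_2,\qquad\|\mathcal T_\sigma f\|_2\le\|f\|_{1/(1-\theta)}. \tag{4}
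$$
- **Sudakov–Fernique** [24, Ch. 7]. Of two centered Gaussian processes, one whose increments all have larger variance has a larger expected maximum.
- **Sudakov minoration** [24, Ch. 7]. An $\eta$-separated subset of $\mathcal C$ has log-cardinality $O(\operatorname{gw}(\mathcal C)^2/\eta^2)$.

Fix $\ell\ge\max(2,\ln W)$. For integers $0\le k\le\ell/2$, define the following subset of $L^2(P_Y^n)$:
$$
\mathcal C_k(t)=\{\pm P_0(A)^{k/\ell-1}(\mathbb 1_A)^{=k}:\ A\text{ is a }(t,W)\text{-cell}\}.
$$
Let $N_k=(\ell/k)^{k/2}$ and $N_0=1$. By (4) with $\theta=k/\ell$, or trivially if $k=0$,
$$
\|f\|_2\le\lambda^{-k/2}N_k\qquad\text{for } f\in\mathcal C_k(t). \tag{5}
$$

**Lemma 4.** $\operatorname{gw}(\mathcal C_k(t))\le\lambda^{-1/2}\,C^k\,t^2N_k\sqrt{2\ln2n}$.

*Proof.* Put $\omega_k(t)=\operatorname{gw}(\mathcal C_k(t))/(N_k\sqrt{2\ln2n})$. We have $\mathcal C_0(t)=\{\pm1\}$. The elements of $\mathcal C_1(1)$ have the form $a\chi(y_x)$ with $|a|\le\lambda^{-1/2}$, and $\mathcal C_k(1)=\{0\}$ for $k\ge2$. Thus $\omega_0(t)$ and $\omega_k(1)$ are at most $\lambda^{-1/2}$.

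*Step 1: decomposition.* Let $k\ge1$ and $t\ge2$, and let $A=A(s,v)$ be a cell of probability $q$. Summing over paths from $s$ to $v$, with an edge written as (group, answer), gives
$$
\mathbb 1_A(y)=\sum_{\text{paths}}\ \prod_{(x,a)\in\text{path}}P_Y(a)\big(1+\chi(a)\chi(y_x)\big).
$$
The labels on a path are distinct. Hence the degree-$k$ part arises by selecting the nonconstant term on exactly $k$ edges.

Divide the steps into at most $B$ consecutive blocks of length at most $\lceil t/B\rceil$. Classify a selection by the block containing its $\lceil k/2\rceil$-th edge, and by the numbers $k_1,k_2,k_3$ of selected edges before, inside and after that block. There are at most $B4^k$ classes, and in each of them $k_1,k_3\le k/2$. One class contributes
$$
\sum_{b,b'}(\mathbb 1_{A(s,b)})^{=k_1}(\mathbb 1_{A(b,b')})^{=k_2}(\mathbb 1_{A(b',v)})^{=k_3},
$$
where $b,b'$ range over the two boundary layers of the block.

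Let $q_1,q_2,q_3$ be the probabilities of these three sets. After multiplication by $q^{k/\ell-1}$, each nonzero term is an element of the product set
$$
\mathcal P=\mathcal C_{k_1}(t)\cdot\mathcal C_{k_2}(\lceil t/B\rceil)\cdot\mathcal C_{k_3}(t)
$$
times a positive coefficient of at most $(q_1q_2q_3/q)^{1-k/\ell}$. There are at most $W^2$ ratios $q_1q_2q_3/q$, and they sum to 1. By concavity, the coefficients sum to at most $W^{2k/\ell}\le e^{2k}$. Since $\mathcal P$ is symmetric,
$$
\operatorname{gw}(\mathcal C_k(t))\le B(4e^2)^k\max_{k_1,k_2,k_3}\operatorname{gw}(\mathcal P).
$$

*Step 2: products.* Hölder's inequality, (4) with $\theta=1/6$, and (5) give
$$
\|f_1f_2f_3-f_1'f_2'f_3'\|_2\le C^k\sum_i\|f_i-f_i'\|_2\prod_{j\ne i}N_{k_j}.
$$
As in Chevet's inequality, apply Sudakov–Fernique to $\langle\mathbf g,f_1f_2f_3\rangle$ and
$$
\sqrt3\,C^k\sum_i\langle\mathbf g_i,f_i\rangle\prod_{j\ne i}N_{k_j},
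$$
where the $\mathbf g_i$ are independent. Since $N_{k_1}N_{k_2}N_{k_3}\le3^{k/2}N_k$, there is $C_0=C_0(\lambda)\ge1$ with
$$
\omega_k(t)\le BC_0^k\Big(\max_{j\le k/2}\omega_j(t)+\max_{j\le k}\omega_j(\lceil t/B\rceil)\Big). \tag{6}
$$

*Step 3: induction.* Take an integer $C_1\ge8C_0$, and put $C_2=(2C_0C_1)^2$ and $B=\min(t,C_1^k)$. We prove $\omega_k(t)\le\lambda^{-1/2}t^2C_2^k$ by induction on $k+t$.

The first term of (6) is at most $(C_0C_1)^k\lambda^{-1/2}t^2C_2^{k/2}$, which is at most half the claimed bound. If $B=t$, the second term is at most $(C_0C_1)^k\lambda^{-1/2}$. Otherwise $\lceil t/B\rceil\le2t/B$, and the second term is at most $4(C_0/C_1)^k\lambda^{-1/2}t^2C_2^k$. In both cases it is also at most half the claimed bound. ∎

**Lemma 5.** Let $\rho^2\le\lambda^2/128$ and $\Gamma\ge\max(2,T,\ln2n)$. Put $\ell=\lambda^2(\ln\Gamma)/(4\rho^2)$, and suppose $W\le e^\ell$. There is a dictionary of height $\Gamma^4$ with $\ln|\mathcal D|\le\Gamma^C$ such that $\operatorname{dist}(h_A)\le4\Gamma^{-8}$ for every $(T,W)$-cell with $P_0(A)\ge e^{-\ell}$.

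*Proof.* Let $A$ be such a cell, and let $q=P_0(A)$. Identify $L^2(P_Y^n)$ with $L^2(P_U^n)$ by replacing $\chi$ with $\xi$ in the product basis. Since $\mathbb E[\chi(Y)\mid U]=\rho\xi(U)$, we have $h_A=\mathcal T_\rho\mathbb 1_A/q$.

Factor $\rho=\sigma_1\sigma_2$, where $\sigma_1=\sqrt{\lambda/4}$, $\sigma_2=\sqrt{\lambda\theta}$ and $\theta=4\rho^2/\lambda^2$. By (4), $\|\mathcal T_{\sigma_2}\mathbb 1_A/q\|_2\le q^{-\theta}\le\Gamma$. Put $k_0=\lceil9\log_2\Gamma\rceil$. Applying (4) again, and using $\sigma_1\le1/2$, gives
$$
\|h_A\|_4\le\Gamma,\qquad\|(h_A-\Gamma^4)_+\|_1\le\Gamma^{-8},\qquad\|h_A^{>k_0}\|_2\le\Gamma^{-8}. \tag{7}
$$

Since $\ell\ge32\ln\Gamma$, we have $k_0\le\ell/2$. For $k\le k_0$, the function $h_A^{=k}$ is an element of $\mathcal C_k(T)$ times $\rho^kq^{-k/\ell}\le(e\rho)^k$. Also,
$$
\rho^kN_k=(\rho^2\ell/k)^{k/2}\le e^{\rho^2\ell}\le\Gamma.
$$
By Lemma 4, the set of all the functions $h_A^{\le k_0}$ has Gaussian width at most $\Gamma^C$.

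Choose a maximal family of cells for which these functions are $\Gamma^{-8}$-separated in $L^2$. By Sudakov minoration, its log-cardinality is at most $\Gamma^C$, with a larger $C$. Let $\mathcal D$ consist of 0, 1 and the functions $\min(h_A,\Gamma^4)$ for this family. Maximality and (7) give the error bound. ∎

*Proof of Theorem 2.* Let $\Gamma=m^a$, where $a=a(\lambda)\le1/80$ is chosen below. Put $c=a\lambda^2/16$ and $W=2^{rS}$.

First suppose $\rho^2>\lambda^2/128$. Then $W\le m^{1/10}$, so all the lists together contain at most $T(T+1)W\le2m^{3/10}$ users. This bounds the success probability. There are at most $\exp(\sqrt m)$ choices of query rules, update rules, a time and a set of states. For each choice, the probability given $g^1$ that the victim's state lies in that set is an average of $m$ independent $[0,1]$-valued variables. Their mean is the outsider's probability. Hoeffding's inequality and a union bound give an expected total variation distance of $O(m^{-1/4})$.

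Now suppose $\rho^2\le\lambda^2/128$. Take the dictionary of Lemma 5, with $\Lambda=\Gamma^4$ and $\varepsilon=4\Gamma^{-8}$. We have $\ln W\le\ell/4$ and $\ell\ge32\ln\Gamma$. Thus $(\varepsilon/W)^2\ge e^{-\ell}$, and Lemma 3 applies. By Lemma 1, we can choose $a$ so that $\mathbb E\Delta\le\Gamma^{-8}$ for large $m$.

Fix $g^1$ and $t$. The response vectors can be partitioned into at most $W$ sets, each a $(T,W)$-cell on which $M_t$ is constant. For a read-once attack, take the sets $\{M_t=v\}$. For an $r$-sweep attack, specify $M_t$ and the state at the end of each earlier sweep. A single sweep recognizes such a set by running at most $r$ copies of the attack in parallel from the specified starting states, and freezing the last copy at time $t$.

The cells with $P_0(A)<\varepsilon/W$ have total probability at most $\varepsilon$. By Lemma 3,
$$
\sum_AP_0(A)\big(1-\|\min(h_A,\Lambda)\|_{\rm emp}\big)_+\le\eta\triangleq\varepsilon+CT\Lambda(\varepsilon+\Delta). \tag{8}
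$$
The victim's responses lie in $A$ with probability $P_0(A)\|h_A\|_{\rm emp}$. So (8) bounds the total variation distance by $\eta$, and $\mathbb E\eta\le C\Gamma^{-3}$.

These probabilities sum to 1, so (8) also gives $\sum_AP_0(A)\|(h_A-\Lambda)_+\|_{\rm emp}\le\eta$. The list at time $t$ therefore contains $J$ with probability at most $\eta+T\Lambda/m$. Summing over $t$ and averaging over $g^1$ bounds the success probability by $C\Gamma^{-2}\le m^{-c}$. ∎

### D. Proof of Theorem 3

Here $C$ and $c$ may depend on $\lambda,\tau,\delta$. We choose a small $\gamma>0$ depending on these three numbers, then choose $\rho_0$, and finally let $m\to\infty$. By (1), $\rho^2T\le C\ln m$.

For $s$ between $\chi(0)$ and $\chi(1)$, define
$$
\varphi(s)=D\big(P_Y(1+s\chi)\,\|\,P_Y\big),\qquad
\psi(s)=D\big(P_U(1+\rho s\xi)\,\|\,P_U\big).
$$
Both functions are continuous and convex, and vanish at 0. Writing $b=\mathbb E[\chi(Y)\mid V]$ in Definition 4 gives
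$$
I\Phi(R)=\max\{\mathbb E\psi(b):\ \mathbb E\varphi(b)\le R,\ \mathbb Eb=0\}. \tag{9}
$$
Since $\psi(s)\le\rho^2s^2$ and $\varphi(s)\ge\lambda s^2$, we have $\Phi(x)\le Cx$. By concavity, $\Phi(R+x)\le\Phi(R)+Cx$.

Fix a read-once attack. A *run* is a sequence of $T$ answers $y_1,\dots,y_T$. It determines the queried groups, and its law under $P_0$ is $P_Y^T$. Associate with it the vector $w\in\mathbb R^n$ which equals $\chi(y_t)$ at $x_t$ and is 0 elsewhere. Its Euclidean norm satisfies $|w|^2\le T/\lambda$. For a nonempty set $G$ of runs, put $z(G)=\mathbb E_0[w\mid G]$. Then
$$
h_G(u)=\mathbb E_0\Big[\prod_x(1+\rho w_x\xi(u_x))\ \Big|\ G\Big].
$$

Let $d=32\rho^2T/\lambda$ and $R'=R+65\rho^2/(\lambda\gamma)^2$. Call $G$ *regular* if:

1. $P_0(G)\ge e^{-R'T}$;
2. $|\sum_xw_x|\le T^{2/3}$ for every run in $G$;
3. $|z(E)-z(G)|\le2\gamma\sqrt T$ for every $E\subseteq G$ with $P_0(E\mid G)\ge e^{-d}$.

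**Lemma 6.** For large $m$, every set $A$ of runs which satisfies condition 2 and has $P_0(A)\ge T^{-4}e^{-RT}$ contains a regular set.

*Proof.* Put $\mu=\gamma^2T/(2d+4)$. Let $A^*$ maximize $|z(E)|^2+\mu\ln P_0(E)$ over nonempty $E\subseteq A$, and write $z^*=z(A^*)$. Comparison with $E=A$ gives $P_0(A^*)\ge P_0(A)e^{-T/(\lambda\mu)}$.

Remove from $A^*$, one after another and for as long as possible, disjoint subsets $E$ with
$$
P_0(E\mid A^*)\ge e^{-d}/2\qquad\text{and}\qquad|z(E)-z^*|>\gamma\sqrt T.
$$
Let $G$ be what remains. The removed sets and $G$ partition $A^*$. Denote their conditional probabilities by $p_i$ and their means by $z_i$. By maximality of $A^*$,
$$
\sum_ip_i|z_i-z^*|^2=\sum_ip_i(|z_i|^2-|z^*|^2)\le\mu\sum_ip_i\ln\frac1{p_i}\le\mu(d+2)=\frac{\gamma^2T}2.
$$
Hence $P_0(G\mid A^*)\ge1/2$, which gives condition 1 for large $m$. Condition 2 is inherited from $A$. Every set $E$ as in condition 3, including $G$ itself, was large enough to be removed. Its mean must therefore lie within $\gamma\sqrt T$ of $z^*$, which gives condition 3. ∎

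**Lemma 7.** For suitable $\gamma,\rho_0$ and large $m$, there is a dictionary of height $\Lambda=m^{1-\delta/2}$ with $\ln|\mathcal D|\le m^{\delta/4}$ such that $\operatorname{dist}(h_G)\le5m^{-\gamma}$ for every regular set $G$ of every read-once attack.

*Proof.* Obtain $z$ by rounding each coordinate of $z(G)$ toward 0 to a multiple of $1/T$. Since $\sum_x|z(G)_x|\le CT$, we have $|z-z(G)|\le C$, and there are at most $(2n+1)^{CT^2}$ possible vectors $z$. Define the product measure
$$
Q(u)=P_U^n(u)\prod_x(1+\rho z_x\xi(u_x)).
$$

*Step 1: the divergence of $Q$.* Let $b_t=\mathbb E_0[\chi(y_t)\mid y_1,\dots,y_{t-1},G]$. Then
$$
z(G)_x=\mathbb E_0\Big[\sum_t\mathbb 1(x_t=x)b_t\ \Big|\ G\Big],
$$
and at most one indicator in the sum is nonzero. By convexity of $\psi$,
$$
D(Q\|P_U^n)=\sum_x\psi(z_x)\le\sum_t\mathbb E_0[\psi(b_t)\mid G].
$$
The chain rule and condition 1 give $\sum_t\mathbb E_0[\varphi(b_t)\mid G]=\ln(1/P_0(G))\le R'T$. Condition 2 gives $|\sum_t\mathbb E_0[b_t\mid G]|\le T^{2/3}$.

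Consider the law of $b_t$ at a uniformly random time. Laws on a compact interval form a weakly compact set, so (9) implies, uniformly in $G$,
$$
D(Q\|P_U^n)\le T\big(I\Phi(R')+o(1)\big)\le(1-3\delta/4)\ln m,
$$
provided $\rho_0$ is small in terms of $\gamma$. Under $Q$, the function $\ln(Q/P_U^n)$ is a sum of independent terms bounded by $C\rho|z_x|$, and $\rho^2|z|^2\le C\ln m$. Hoeffding's inequality gives
$$
Q\big(Q/P_U^n>m^{1-5\delta/8}\big)\le m^{-c}, \tag{10}
$$
where $c$ does not depend on $\gamma$ or $\rho$.

*Step 2: the density relative to $Q$.* Let $f=h_GP_U^n/Q$. Then $f=\mathbb E_0[f_w\mid G]$, where
$$
f_w=\prod_x\big(1+\rho(w_x-z_x)\zeta_x\big),\qquad
\zeta_x=\frac{\xi(u_x)}{1+\rho z_x\xi(u_x)}.
$$
Under $Q$, the $\zeta_x$ are independent with mean 0 and, for small $\rho$, variances $c_x\le2$. In the rest of this proof, degrees and $L^2$ norms refer to $Q$. For independent runs $w,w'$ drawn from $P_0(\cdot\mid G)$,
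$$
\sum_k4^k\|f^{=k}\|_2^2
=\mathbb E\prod_x\big(1+4\rho^2c_x(w_x-z_x)(w'_x-z_x)\big)
\le\mathbb E\,e^{4\rho^2\langle w-z,\,a\rangle},
$$
where $a_x=c_x(w_x'-z_x)$. The inequality holds because the factors are nonnegative for small $\rho$.

The exponent never exceeds $d$. For fixed $w'$, consider the event $\langle w-z,a\rangle>3\gamma\sqrt T|a|$. If it is nonempty, its mean is more than $2\gamma\sqrt T$ away from $z(G)$ for large $m$. By condition 3, its probability given $G$ is below $e^{-d}$. Since $|a|\le C\sqrt T$,
$$
\sum_k4^k\|f^{=k}\|_2^2\le e^{C\gamma\rho^2T}+1\le m^{C_3\gamma}, \tag{11}
$$
where $C_3$ does not depend on $\gamma$ or $\rho$.

*Step 3: clipping.* If $h_G>\Lambda$, then either $f>m^{\delta/8}$ or $Q/P_U^n>m^{1-5\delta/8}$. Cauchy–Schwarz, Markov's inequality, (10) and (11) give, for small $\gamma$,
$$
\|(h_G-\Lambda)_+\|_1\le\|f\|_2\,\big(m^{-\delta/8}+m^{-c}\big)^{1/2}\le m^{-\gamma}. \tag{12}
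$$

*Step 4: a short description.* Put $k=\lceil(C_3+1)\gamma\log_2m\rceil$. By (11), $\|f^{>k}\|_2\le m^{-\gamma}$. For every run,
$$
\|f_w^{\le k}\|_2^2\le\gamma^{-k}\prod_x\big(1+\gamma\rho^2c_x(w_x-z_x)^2\big)\le m^{C\gamma\ln(1/\gamma)}.
$$
Following Maurey's method [24], draw $N=\lceil m^{\delta/8}\rceil$ independent runs $w^1,\dots,w^N$ from $P_0(\cdot\mid G)$. The average of the functions $f_{w^i}^{\le k}$ has expected squared distance at most $m^{C\gamma\ln(1/\gamma)}/N$ from $f^{\le k}$. For small $\gamma$, some choice of runs makes the distance at most $m^{-\gamma}$. For that choice,
$$
\Big\|h_G-\frac Q{P_U^n}\cdot\frac1N\sum_if_{w^i}^{\le k}\Big\|_1\le2m^{-\gamma}.
$$

The approximating function is determined by the description $(z,w^1,\dots,w^N)$. The logarithm of the number of descriptions is at most $(CT^2+NT)\ln(2n+1)=m^{\delta/8+o(1)}$.

For each description that arises from some regular set of some attack, choose one such set $G'$ and put $\min(h_{G'},\Lambda)$ in $\mathcal D$. Add the constants 0 and 1. This construction does not refer to the realized graph. Two sets with the same description have likelihood ratios within $4m^{-\gamma}$ of each other, and (12) completes the proof. ∎

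*Proof of Theorem 3.* Fix $g^1$ and $t$. By Hoeffding's inequality, the runs violating condition 2 have $P_0$-probability at most $2e^{-cT^{1/3}}$. Discard them.

From each set $\{M_t=v\}$, remove regular subsets by Lemma 6 until the remainder has probability below $T^{-4}e^{-RT}$. There are at most $e^{RT}$ states. Each $h_v$ is the mixture of the likelihood ratios of its parts. Approximate the regular parts by Lemma 7 and the other parts by 0. For large $m$, this gives
$$
\sum_vq_v\operatorname{dist}(h_v)\le5m^{-\gamma}+2e^{-cT^{1/3}}+T^{-4}\le2T^{-4}.
$$
By Lemma 1, $\mathbb E\Delta=O(m^{-\delta/8})$. By Lemma 2, the success probability is at most
$$
T(T+1)\big(m^{-\delta/2}+4T^{-4}+O(m^{-\delta/8})\big).
$$
This tends to 0, because $T$ is of order $\ln m$. ∎

## References

[1] G. Wondracek, T. Holz, E. Kirda, and C. Kruegel. A practical attack to de-anonymize social network users. *IEEE Symposium on Security and Privacy*, 2010.

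[2] F. Shirani, S. Garg, and E. Erkip. An information theoretic framework for active de-anonymization in social networks based on group memberships. *Allerton Conference*, 2017. arXiv:1710.04163.

[3] F. Shirani, S. Garg, and E. Erkip. Optimal active social network de-anonymization using information thresholds. *ISIT*, 2018. arXiv:1801.06498.

[4] M. Shariatnasab, F. Shirani, and E. Erkip. Fundamental privacy limits in bipartite networks under active attacks. arXiv:2106.04766.

[5] M. Shariatnasab, F. Shirani, and Z. Anwar. Privacy limits in power-law bipartite networks under active fingerprinting attacks. arXiv:2202.05895.

[6] R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32(4), 1986.

[7] M. B. Westover and J. A. O'Sullivan. Achievable rates for pattern recognition. *IEEE Transactions on Information Theory*, 54(1), 2008.

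[8] N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

[9] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[10] Sumegha Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[11] Sumegha Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

[12] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

[13] M. Gupta, V. Guruswami, and M. Singhal. Tight bounds for stream decodable error-correcting codes. arXiv:2407.06446.

[14] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

[15] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

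[16] P. Beame and E. Vee. Time-space tradeoffs, multiparty communication complexity, and nearest-neighbor problems. *STOC*, 2002.

[17] E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *CCC*, 2017.

[18] M. A. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

[19] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[20] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28, 2018.

[21] A. D. Wyner and J. Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. *IEEE Transactions on Information Theory*, 19(6), 1973.

[22] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

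[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
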